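# Global Optimization of Boltzmann Policies with Few Parameters, with Applications to Maximal Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to find the best member of an $n$-parameter class of Boltzmann policies for a Markov Decision Process (MDP) that must reach a goal without entering unsafe states. Actor-critic methods search such a class locally. We give a deterministic algorithm that comes within a factor $1-\epsilon$ of the best success probability in the class in time $(L/\epsilon)^{O(n)}N^{O((n-1)\log N)}$, where $N$ is the number of states and $L$ is the input length. It applies to Stochastic Shortest Path (SSP) problems with nonnegative costs and needs no bound on the parameters or on the time to termination. One parameter can therefore be tuned in polynomial time. For every $n\ge2$, the order of the exponent is optimal under the Exponential Time Hypothesis. Unconditionally, the worst-case number of separated peaks of the objective is $L^{\Theta((n-1)\log L)}$. The main tool is a routine that computes the cost of a minimum directed spanning tree in $O(\log N)$ rounds of comparisons.

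**Keywords:** Markov Decision Processes, Boltzmann policies, reachability, global optimization, parametric arborescences.

## I. Introduction

Many motion planning tasks under uncertainty reduce to a *Maximal Reachability Probability* (MRP) problem, in which an MDP is to be steered to a goal while unsafe states are avoided. Moazzez Estanjini et al. [1] converted this problem into an SSP problem by restarting the system after each failure. They then tuned a Boltzmann policy with an actor-critic method in the style of [2]. Their robot has only two parameters, which weigh safety against progress, and their guarantee concerns stationary points. With so few parameters, it is natural to ask whether the *best* policy in the class can be found, and how many competing peaks there can be.

Existing results do not settle this. Global guarantees for gradient methods on such classes depend on how well the features approximate value functions [3]. Hardness results for restricted policy classes and parametric chains let the number of parameters grow [4]–[6]. For a fixed number of parameters, the closest algorithm is that of Hutschenreiter, Baier and Klein [7]. It applies after the substitution $z_i=e^{\theta_i}$, but its cost is polynomial in the resulting degrees, and hence exponential in the number of bits of the features. Nor does a plain grid search suffice. The parameter space is unbounded, and without discounting the system may circulate until a very unlikely sequence of actions occurs. The outcome then depends on ratios of arbitrarily small probabilities.

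We show that one parameter admits a fully polynomial approximation scheme, and that two or more admit a quasi-polynomial one. Under the *Exponential Time Hypothesis* (ETH), only the constant in its exponent can be improved. The difficulty comes from policies that never terminate: if there are none, every fixed number of parameters can be tuned in polynomial time.

The algorithm rests on a bound for minimum directed spanning trees (arborescences) whose arc costs are linear in $n$ parameters. The analogous question for shortest paths is well understood [8]–[11], including a recent multiparameter bound of Chillara, Gajjar and Raja (see [12, Sec. 2]). For trees [13], the best bound we can extract from earlier work has order $N^{O((n-1)\log^2N)}$. It follows by simulating Lovász's parallel algorithm [14], which has $O(\log N)$ shortest-path phases, in the manner of Megiddo [15]. We obtain the optimal order $N^{O((n-1)\log N)}$ by overlapping the phases, an idea used for arithmetic circuits in [16]. Our lower bounds adapt the recursive graphs of Carstensen [9] and of Mulmuley and Shah [10], so that a Boltzmann policy reads out the digits of its own parameters.

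Sec. II states the problem, Sec. III presents the algorithm, and Sec. IV applies it to the MRP problem. Sec. V constructs the worst cases and Sec. VI concludes. The algorithm is analyzed in the Appendix.

**Notation.** A prime denotes transposition, $\mathbf e_i$ is the $i$th unit vector, and $\log$ is to base two. Constants in $O(\cdot)$ are absolute unless $n$ is declared fixed.

## II. Problem Formulation

An SSP MDP has a set $\mathbb X$ of $N$ states, an initial state $x_0$, and a termination state $x^*\ne x_0$. At a state $x$, an action $u\in\mathbb U(x)$ costs $g(x,u)\ge0$ and leads to $y$ with probability $p(y|x,u)$. Given feature vectors $\phi(x,u)$, the Boltzmann policy with parameter $\theta\in\mathbb R^n$ is

$$\mu_\theta(u|x)=\frac{\exp(\theta'\phi(x,u))}{\sum_{a\in\mathbb U(x)}\exp(\theta'\phi(x,a))}.$$

The policy in the case study of [1] has this form with $n=2$. A stationary policy is *proper* if it reaches $x^*$ with probability one from every state.

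**Assumption 1.** *Some stationary policy is proper.*

**Assumption 2.** *The probabilities, costs and features are rational and are listed in binary.*

Under Assumption 1, every $\mu_\theta$ is proper. We delete the states that cannot be reached from $x_0$. We also make the features integral by clearing denominators, which only rescales $\theta$. Let $L$ be the length of the resulting input. A *transition* is a triple $(x,u,y)$ with $p(y|x,u)>0$, and $M\le L$ is the number of transitions.

Let $\bar\alpha(\theta)$ be the expected total cost from $x_0$ under $\mu_\theta$, and put

$$R(\theta)=\frac1{1+\bar\alpha(\theta)},\qquad R^*=\sup_{\theta\in\mathbb R^n}R(\theta).$$

For an MRP problem, $R$ is the success probability (Sec. IV). The supremum need not be attained, so we seek $\theta$ with $R(\theta)\ge(1-\epsilon)R^*$, where $1/\epsilon$ is a positive integer. An *$\epsilon$-peak at level $h$* is a connected component of $\{\theta:R(\theta)>h\}$ on which $R$ somewhere exceeds $h+\epsilon$.

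We now express $R$ through spanning trees. Give $x^*$ a single action $u^*$, with zero feature, that leads to $x_0$. This makes the chain irreducible for every $\theta$. Put $\tilde g(x^*,u^*)=1$, and $\tilde g=g$ at the other states.

A *tree rooted at $r$* is a set $T$ with one transition out of each state other than $r$, such that following $T$ always leads to $r$. A *marked tree* is a triple $A=(r,u,T)$ with $T$ rooted at $r$ and $\tilde g(r,u)>0$. Define

$$\phi_A=\phi(r,u)+\sum_{(x,a,y)\in T}\phi(x,a),\qquad q_A=\tilde g(r,u)\prod_{(x,a,y)\in T}p(y|x,a).$$

Let $P_\theta$ be the probability distribution on marked trees proportional to $q_Ae^{\theta'\phi_A}$.

**Lemma II.1.** *$R(\theta)$ is the $P_\theta$-probability that the root is $x^*$.*

*Proof.* By the Markov chain tree theorem [17], the stationary probability of $r$ in an irreducible finite chain is proportional to the sum, over spanning trees directed to $r$, of the products of their transition probabilities. Expand these probabilities over actions and multiply by $\mu_\theta(u|r)$. The Boltzmann denominator of each state then occurs exactly once in every term. Hence the stationary state-action distribution $\eta_\theta$ satisfies

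$$\eta_\theta(r,u)\,\tilde g(r,u)\ \propto\ \sum_TP_\theta(r,u,T).$$

The expected number of uses of $(r,u)$ between successive visits to $x^*$ is $\eta_\theta(r,u)/\eta_\theta(x^*,u^*)$. Thus $\bar\alpha(\theta)=P_\theta(r\ne x^*)/P_\theta(r=x^*)$. ∎

There are at most $M2^M\le4^L$ marked trees. Each $q_A$ is a product of distinct input entries, so it lies in $[2^{-L},2^L]$. Therefore

$$\sum_Aq_A\le e^{3L}\min_Aq_A.\tag{1}$$

## III. Global Search Using Minimum Trees

The algorithm first divides $\mathbb R^n$ into cones on which

$$H(\theta)=\max_A\theta'\phi_A$$

is linear. It then searches a geometric grid adapted to each cone.

Put $m(x)=\max_u\theta'\phi(x,u)$ and $w(x,x)=0$. For $y\ne x$, put

$$w(x,y)=m(x)-\max\{\theta'\phi(x,u):p(y|x,u)>0\},\tag{2}$$

with $w(x,y)=\infty$ if there is no such action. Let $\tau_r(w)$ be the minimum $w$-cost of a spanning tree directed to $r$. Then

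$$H(\theta)=\max_{(r,u):\,\tilde g(r,u)>0}\Big[\theta'\phi(r,u)+\sum_{x\ne r}m(x)-\tau_r(w)\Big].\tag{3}$$

### A. The Tree Routine

The input is a root $r$ and an $N\times N$ matrix $w$ with entries in $[0,\infty]$, zero diagonal, and $\tau_r(w)<\infty$. The routine maintains a partition of the vertices into *basins*, each with a *leader*.

**Initialization:** Every vertex is the leader of its own basin.

**Round** (repeated until one basin remains):

1. For all $x,z$, compute $\tilde w(x,z)=\min_{y_1,y_2}[w(x,y_1)+w(y_1,y_2)+w(y_2,z)]$.
2. For each leader $s\ne r$, let $\delta_s$ be the minimum of $w(s,z)$ over $z$ outside its basin, attained at $z_s$. Call $s$ *ready* if $\delta_s<\infty$ and
$$\tilde w(s,z)\ge\min\{w(s,z),\delta_s\}\quad\text{for all }z.\tag{4}$$
3. Replace $w$ by $w^+$, where $w^+(s,z)=\max\{\tilde w(s,z)-\delta_s,0\}$ for ready $s$, and $w^+=\tilde w$ in all other rows.
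4. For each ready $s$, draw an arrow from its basin to that of $z_s$. Merge the basins in each connected component of the arrows. A component contains either one basin with no outgoing arrow or one directed cycle. Its new leader is the leader of that basin, or of a basin on that cycle.

**Output:** The sum of $\delta_s$ over the ready leaders of all rounds.

Ties are broken by a fixed order. No round waits for a complete shortest-path computation. A leader acts as soon as (4) certifies the part of its row that it needs.

**Theorem III.1 (Minimum Trees).** *The routine returns $\tau_r(w)$ after fewer than $4\log N+2$ rounds. Consequently, in a digraph with $N$ vertices and $M$ arcs whose costs are linear forms in $\theta\in\mathbb R^n$, the minimum cost of a spanning tree directed to a given root, if such a tree exists, is linear on each of $2^n(MN^{\log N})^{O(n-1)}$ polyhedral cones that cover $\mathbb R^n$.*

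### B. The Algorithm

Put $\gamma=\epsilon/6$ and $\Lambda=3L+\lceil\ln(1/\gamma)\rceil$.

**Partition:** Start from the $2^n$ open orthants. Evaluate (3) with $\theta$ left symbolic, running the tree routine for all roots in lockstep. Whenever two linear forms must be compared, split the current cone along the hyperplane on which they agree. Identical forms cause no split. Keep the closures of the nonempty open cones obtained at the end.

**Grid:** For each such cone $\mathcal K$ and each nonzero face $\mathcal F$ of it, find a nonzero integer vector $\mathbf v_{\mathcal F}\in\mathcal F$ by linear programming. Every chain $\mathcal K=\mathcal F_1\supset\dots\supset\mathcal F_n$, with each face a facet of the preceding one, gives a *frame* $(\mathbf v_1,\dots,\mathbf v_n)$, where $\mathbf v_i=\mathbf v_{\mathcal F_i}$. Let $D=1+2N\max|\mathbf v_{\mathcal F}'\phi(x,u)|$ and $\sigma=\gamma/(nD)$. Define

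$$S=\{0,\ \sigma,\ \sigma(1+\gamma/\Lambda),\ \sigma(1+\gamma/\Lambda)^2,\dots\},$$

ending with the first term that is at least $\Lambda$. The *candidates* are the vectors $\sum_i\lambda_i\mathbf v_i$, over all frames and all $\lambda\in S^n$.

**Selection:** Estimate $R$ at every candidate within a factor $e^{\pm\gamma}$, and return the candidate with the largest estimate.

The next theorem and Theorem III.1 are proved in the Appendix.

**Theorem III.2 (Global Optimality).** *Under Assumptions 1 and 2, the following hold with*

$$\mathcal N=(L/\epsilon)^{O(n)}\,N^{O((n-1)\log N)}.$$

*(a) The algorithm uses at most $\mathcal N$ bit operations and returns a rational $\theta$ with $R(\theta)\ge(1-\epsilon)R^*$.*

*(b) At every level there are at most $\mathcal N$ $\epsilon$-peaks.*

*(c) Suppose that $H(\theta)=\sum_xm(x)$ for all $\theta$, which holds if every deterministic stationary policy is proper. Then the tree routine can be omitted, and $\mathcal N=(L/\epsilon)^{O(n)}$ suffices.*

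Small costs can also be resolved. Dividing $g$ by $\zeta=2^{-j}$ gives

$$\zeta+\bar\alpha(\theta)\le\frac{\zeta+\inf\bar\alpha}{1-\epsilon},$$

with $L$ replaced by a polynomial in $L$ and $j$.

The candidates depend on $p$ and $g$ only through their supports and the bound (1). They can thus be listed before the transition probabilities have been estimated.

## IV. Application to the MRP Problem

In an MRP problem, the goal states $\mathbb X_G$ and the unsafe states $\mathbb X_U$ are absorbing, and $x_0$ belongs to neither set. As in [1], we assume that a goal can be reached from every safe state.

The conversion of [1, Sec. IV] merges the goal states into $x^*$. It gives each unsafe state one action, of cost one, that leads to $x_0$, and it makes all other actions free. The total cost is then the number of failures before the first success. As shown there, the probability of reaching a goal in the original MDP is therefore $1/(1+\bar\alpha(\theta))=R(\theta)$.

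**Corollary IV.1.** *Parts (a) and (b) of Theorem III.2 hold for the reachability probability. They hold with $\mathcal N=(L/\epsilon)^{O(n)}$ if $n=1$, or if every deterministic stationary policy reaches $\mathbb X_G\cup\mathbb X_U$ with probability one from every state.*

*Proof.* Only the last case needs an argument. Fix $\theta$ and choose an action attaining $m(x)$ at each state. The transitions of these actions contain a forest that leads every nonabsorbing state to $\mathbb X_U\cup\{x^*\}$. Let $r$ be the endpoint to which it leads $x_0$. Add the transitions to $x_0$ from all other members of $\mathbb X_U\cup\{x^*\}$. The result is a tree rooted at $r$, and the action at $r$ has $\tilde g=1$. This marked tree has $\theta'\phi_A=\sum_xm(x)$, the largest possible value, so part (c) applies. ∎

## V. Case Study: A Worst-Case Family

We now build MRP problems with deterministic transitions on which Theorem III.2 is sharp. Fix $n\ge2$, let $k$ be large, and put $B=2^k$. Encode digits $d_1,\dots,d_k\in\{0,\dots,B-1\}$ by the number

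$$\xi=\xi_k+\tfrac12,\qquad\text{where }\ \xi_j=\sum_{i\le j}d_iB^{k-i}.$$

Each ratio $\theta_i/\theta_n$ with $i<n$ will hold one such number, and hence $k^2$ bits.

### A. Designing the Features

We write the three-part recursion of [9], [10] as a program that acts on an integer register $b$, makes choices, and pays for them. Let $Q=B^{k+2}$ and $W_j=(9Q)^{k-j}$. For an integer $a$, the program $\Pi_0(a)$ does nothing. For $1\le j\le k$, the program $\Pi_j(a)$ has three steps:

1. Run $\Pi_{j-1}(a-W_j)$.
2. Make a *level-$j$ choice* $d\in\{0,\dots,B-1\}$, pay
$$W_j\big[B^{k-j}d(d+1)/2-d\xi\big]+aB^{k-j}bd,$$
and then add $d$ to $b$.
3. Run $\Pi_{j-1}(W_j)$.

A run makes $2^j-1$ choices. It is *correct* if each of its level-$i$ choices equals $d_i$, for every $i$.

**Lemma V.1.** *Let $4Q|a|\le W_j$, and start $\Pi_j(a)$ with $0\le b\le B^2-(2^j-1)B$. The correct run costs $a\xi_jb$ plus a term independent of $b$. Every other run costs at least $W_j/4$ more.*

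*Proof.* The case $j=0$ is trivial. For $j\ge1$, both inner calls satisfy the hypotheses, because each choice adds less than $B$ to the register and $8QW_j\le W_{j-1}$. The register stays in $[0,B^2]$.

Suppose that step 2 begins with register $b_1$ and chooses $d$, and that step 3 is correct. By induction, these two steps together cost

$$G(b_1,d)=W_jf(d)+(aB^{k-j}d+W_j\xi_{j-1})\,b_1+\text{const},$$

where $f(d)=B^{k-j}d(d+1)/2-d(\xi-\xi_{j-1})$. A correct step 1 shifts the register by a constant. So the cost of the correct run is affine in $b$, with slope

$$(a-W_j)\xi_{j-1}+aB^{k-j}d_j+W_j\xi_{j-1}=a\xi_j.$$

Next, $f(d)-f(d-1)=B^{k-j}d-(\xi-\xi_{j-1})$. This is at most $-1/2$ for $d\le d_j$ and at least $1/2$ for $d>d_j$. Hence, for $d\ne d_j$,

$$G(b_1,d)-G(b_1,d_j)\ge W_j/2-|a|Q\ge W_j/4.$$

An incorrect step 3 adds at least $W_{j-1}/4$ to $G(b_1,d)$. This settles all runs whose step 1 is correct.

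An incorrect step 1 adds at least $W_{j-1}/4=9QW_j/4$. The remaining steps cost at least $G(b_1,d_j)$, and changing $b_1$ lowers this by at most $(|a|+W_j)Q\le2QW_j$. The net increase is at least $W_j/4$. ∎

### B. Generating the Transitions

For $i<n$ and $1\le j\le k$, we turn $\Pi_j(0)$, started at $b=0$, into an MDP called a *reader*. A state records the number of choices made, the register, and the unique level-$j$ choice once it has been made.

At each state there is one action for each digit $d$, and it advances the program. Its payment has the form $c_0+c_1\xi$, with integers $c_0,c_1$ determined by the state and the action. Give it the feature

$$-c_1\mathbf e_i-(c_0+C)\,\mathbf e_n,$$

where the integer $C$ is chosen so that $c_0+C+c_1\xi\ge1$ for all actions and all $\xi\in[0,B^k]$. One further action, *abort*, has zero feature and returns to the reader's first state. After the last choice, the reader exits and reports its level-$j$ choice.

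A reader has $O(B^4)$ states and $O(B^5)$ transitions, and its feature entries have $O(k^3)$ bits. For every $\theta$ it exits with probability one, and every report has positive probability.

Keeping one bit of the report gives a *bit reader*. There are $\nu=(n-1)k^2$ kinds. Let $\beta_l(\theta)\in(0,1)$ be the probability that the $l$th kind reports one. This is continuous in $\theta$. By the Markov property, copies visited in succession report independently.

**Lemma V.2.** *For every $\mathbf z\in\{0,1\}^\nu$ there is a ray in $\mathbb R^n$ along which $\beta_l(\theta)\to z_l$ for all $l$.*

*Proof.* Encode $\mathbf z$ by $n-1$ numbers $\xi^{(i)}$, and take $\theta=\rho(\xi^{(1)},\dots,\xi^{(n-1)},1)$ with $\rho\to\infty$. Abort has Boltzmann weight one, and every other action has weight at most $e^{-\rho}$. So all denominators tend to one. A single attempt completes a given run of cost $c$ with probability

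$$(1+o(1))\exp\big(-\rho\,[c+(2^j-1)C]\big).$$

Attempts are independent and identically distributed, so the law of the run that is finally completed is proportional to these numbers. By Lemma V.1, it concentrates on the correct run. ∎

The readers also show that the exponent in Theorem III.1 has the right order. Put the $n-1$ readers with $j=k$ in series, with arc costs $-\theta'\phi$. On each ray above, the unique minimum tree into the last exit consists of the correct runs and the abort arcs of all other states. This gives $2^{(n-1)k^2}$ uniquely optimal trees on $O(nB^4)$ vertices.

### C. Results

ETH [18] asserts that, for some $c^*>0$, no algorithm decides 3-SAT on $v$ variables in time $O(2^{c^*v})$.

**Theorem V.3 (Hardness).** *Assume ETH. There is $c>0$ such that, for every fixed $n\ge2$, no algorithm running in time $O(L^{c(n-1)\log L})$ distinguishes MRP problems with $R^*=1$ from those with $R^*\le\exp(-L^{1/7})$. This holds even for deterministic transitions.*

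*Proof.* Take a formula with $v$ variables and $O(v^3)$ clauses, each on distinct variables. Put $k=\lceil\sqrt{v/(n-1)}\,\rceil$, and assign each variable its own kind of bit reader.

As in reductions for partially observable MDPs [19], the system tests the clauses in turn. It reads the variables of a clause with fresh copies of their readers. It proceeds to the next clause on finding a true literal, and enters an unsafe state if there is none. It reaches the goal after $B$ passes through the formula. The goal can be reached from every safe state, and $L\le B^6\operatorname{poly}(v)\le B^7$ for large $v$.

If the formula is satisfiable, Lemma V.2 gives $R^*=1$. Otherwise, fix any $\theta$ and draw independent bits with probabilities $\beta_l(\theta)$. Let $f_j$ be the probability that they falsify clause $j$. Some clause is always false, so $\sum_jf_j\ge1$. Each test of clause $j$ fails with probability exactly $f_j$. Hence

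$$R(\theta)=\prod_j(1-f_j)^B\le e^{-B}\le\exp(-L^{1/7}).$$

The construction takes time $2^{o(v)}$. The supposed algorithm would then decide the formula in time $O(2^{49c(n-1)k^2})=2^{(49c+o(1))v}$. For $c=c^*/50$, this contradicts ETH. ∎

**Theorem V.4 (Number of Peaks).** *For every fixed $n\ge2$ and all large $k$, there is an MRP problem with $B\le L\le B^7$ for which $\{\theta:R(\theta)>2^{1-B}\}$ has at least*

$$2^{(n-1)k^2}\ \ge\ L^{(n-1)(\log L)/49}$$

*connected components on which the supremum of $R$ is one.*

*Proof.* Read each of the $\nu$ bits $B$ times. Enter an unsafe state as soon as two readings of the same bit disagree, and otherwise end at the goal. This takes fewer than $2B\nu$ readers, and

$$R=\prod_{l=1}^{\nu}\big[\beta_l^B+(1-\beta_l)^B\big].$$

If some $\beta_l$ equals $1/2$, then $R\le2^{1-B}$. So the signs of the $\beta_l-1/2$ are constant on each component. By Lemma V.2, each of the $2^\nu$ sign patterns occurs on the tail of a ray along which $R\to1$. ∎

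Together with Theorem III.2(b), this shows that the worst-case number of $\epsilon$-peaks is $L^{\Theta((n-1)\log L)}$ for all fixed $n\ge2$ and $\epsilon<1$.

## VI. Conclusion

We have determined the complexity of approximately optimizing a Boltzmann policy with a fixed number of parameters. It is polynomial for one parameter and, under ETH, quasi-polynomial from two parameters on. The number of peaks of the objective changes in the same way, without any hypothesis.

These are worst-case results. Our selection step uses the model, which the method of [1] does not need in full, and we have not optimized the constants in the exponents. The hard instances use designed features and very long trajectories. We do not know whether the safety and progress features of [1] can produce the same behavior on a planar grid.

## Appendix: Analysis of the Global Search Algorithm

In the tree routine, entries remain nonnegative and never increase, and $r$ remains a leader. A ready leader $s$ acquires the entry $w^+(s,z_s)=0$. By the choice of leaders in step 4, *every vertex therefore always has a path of zero cost to its leader*.

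**Lemma A.1.** *In every round, $\tau_r(w^+)=\tau_r(w)-\sum_{s\ \mathrm{ready}}\delta_s$.*

*Proof.* Expand each arc of a minimum tree for $\tilde w$ into a walk of the same $w$-cost. The union of these walks contains a spanning tree directed to $r$, so $\tau_r(\tilde w)\ge\tau_r(w)$. A tree has exactly one arc out of each ready $s$, and step 3 lowers its cost by at most $\delta_s$. This proves "$\ge$".

Conversely, let $T$ be a minimum tree for $w$. For a ready $s$, follow $T$ along $s=y_0,y_1,\dots,y_k$, stopping at the first $k\ge1$ with $w(s,y_k)\ge\delta_s$. Such a $k$ exists because $r$ is outside the basin of $s$. By the definition of $\delta_s$, the vertices $y_0,\dots,y_{k-1}$ lie in that basin.

Let $\ell_i$ be the cost of the first $i$ arcs. If $w(s,y_{i-1})\le\ell_{i-1}$, then (4) gives

$$\min\{w(s,y_i),\delta_s\}\le\tilde w(s,y_i)\le\ell_i.$$

By induction, $w(s,y_i)\le\ell_i$ for $i<k$, and $\delta_s\le\tilde w(s,y_k)\le\ell_k$. Hence $w^+(s,y_k)\le\ell_k-\delta_s$.

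Replace these $k$ arcs by $(s,y_k)$, for all ready $s$ at once. The arcs removed for different leaders are distinct, since their tails lie in different basins. Add all arcs of zero $w$-cost. The resulting graph has $w^+$-cost at most $\tau_r(w)-\sum_s\delta_s$.

In this graph, every vertex other than $r$ can reach a vertex that is strictly closer to $r$ in $T$. Indeed, either its arc was kept, or it can go to its leader $s$ at zero cost and then to $y_k$. So the graph contains a spanning tree directed to $r$. ∎

Let $w_t$ be the matrix after $t$ rounds. At that time, let $t_v\le t$ be the last round in which $v$ was ready, with $t_v=0$ if there was none. For a basin $\mathcal B$, define

$$\Phi_t(\mathcal B)=\sum_{v\in\mathcal B}2^{t_v}.$$

**Lemma A.2.** *Let $\mathcal B$ be a basin after round $t$, with leader $s\ne r$. If $\Phi_t(\mathcal B)\le2^t$, then $s$ is ready in round $t+1$.*

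*Proof.* Give the arc $(v,z)$ the *length* $w_{t_v}(v,z)$ and the *load* $2^{t_v}$. Lengths and loads add along paths. Let $\operatorname{dist}$ be the shortest-path distance for these lengths.

First, $w_j\ge\operatorname{dist}$ for all $j\le t$, by induction on $j$. In a row $v$ with $j\le t_v$, this holds because entries never increase. A row with $j>t_v$ is obtained from $w_{j-1}$ by step 1 alone, so the triangle inequality applies. The triangle inequality also gives $\tilde w_t\ge\operatorname{dist}$.

Second, if a path from $x$ to $z$ has load at most $2^j$, where $0\le j\le t$, then $w_j(x,z)$ is at most its length. This is clear for paths with at most one arc. On a longer path, $j\ge1$, and each arc has load at most $2^{j-1}$ because arc loads are powers of two. Take the first arc at which the accumulated load exceeds half of the total. The part before this arc, the arc itself, and the part after it each have load at most $2^{j-1}$. Induction on $j$ and step 1 prove the claim.

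Now consider round $t+1$. A simple path whose arcs all have their tails in $\mathcal B$ has load at most $2^t$. Apply the second claim to a simple path from $s$, up to its first vertex outside $\mathcal B$. It follows that every path from $s$ that leaves $\mathcal B$ has length at least $\delta_s$. In particular, $\delta_s\le\operatorname{dist}(s,r)<\infty$.

For any $z$, either $\operatorname{dist}(s,z)\ge\delta_s$, or a simple shortest path to $z$ stays in $\mathcal B$. In the latter case, the second claim gives $\operatorname{dist}(s,z)\ge w_t(s,z)$. Since $\tilde w_t\ge\operatorname{dist}$, condition (4) holds. ∎

### Proof of Theorem III.1

*Number of rounds.* We show that every basin not containing $r$ satisfies, after round $t$,

$$2^{t-1}<\Phi_t(\mathcal B)\le|\mathcal B|^4.\tag{5}$$

This holds for $t=0$. Consider such a basin after round $t+1$. If it took part in no merger in that round, its leader was not ready. Its potential is then unchanged, and it exceeds $2^t$ by Lemma A.2.

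Otherwise it is the union of $k\ge2$ earlier basins, of sizes $a_1,\dots,a_k$ with minimum $a$. At least one of their leaders was ready, which gives the lower bound in (5). By induction $2^{t+1}<4a^4$, so

$$\Phi_{t+1}(\mathcal B)\le\sum_ia_i^4+k2^{t+1}\le\sum_ia_i^4+4ka^4\le\Big(\sum_ia_i\Big)^4.$$

The last step holds because the expansion of the right side has $k^4-k\ge4k$ mixed terms, each at least $a^4$.

By (5), round $t+1$ takes place only if $t<4\log N+1$. At the end every vertex has a zero-cost path to $r$, so the final matrix has $\tau_r=0$. Lemma A.1 shows that the output is correct.

*Number of cones.* We count the cones of the Partition step. A general digraph is handled in the same way, with one action per arc and a single root.

Group the comparisons into batches. A first batch of at most $M^2$ comparisons makes $m(x)$ and the finite entries of (2) linear in $\theta$. A round of the routine is determined by the order of the $N^4$ costs of three-arc walks. These include the entries of $w$, because its diagonal is zero. So one batch of at most $N^9$ comparisons determines a round for all roots, after which the finite entries are again linear. A last batch of at most $M^2$ comparisons resolves (3).

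A batch of $q$ comparisons cuts an open convex cone within an orthant into at most $(q+1)^{n-1}$ open cones. Indeed, on the cross-section $\sum_i|\theta_i|=1$, these are cells of an arrangement of at most $q$ hyperplanes in dimension $n-1$. The final number of cones is thus at most

$$2^n\Big[(M^2+1)^2(N^9+1)^{4\log N+2}\Big]^{n-1}.\tag{6}$$

Their closures cover $\mathbb R^n$. By continuity, $H$ and all the minimum tree costs are linear on each closure. ∎

### Proof of Theorem III.2

*The frames cover each cone.* Let $\theta$ lie in a face $\mathcal F$ of dimension at least two. Since $\mathcal F$ is closed and contains no line, there is a largest $\lambda\ge0$ with $\theta-\lambda\mathbf v_{\mathcal F}\in\mathcal F$. This point lies in a facet of $\mathcal F$. Repeating down to dimension one, we can write every $\theta\in\mathcal K$ as $\sum_i\lambda_i\mathbf v_i$, for some frame of $\mathcal K$ and some $\lambda_i\ge0$.

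*Rounding.* Choose a marked tree $A_0$ that attains $H$ at an interior point of $\mathcal K$. The function $H(\theta)-\theta'\phi_{A_0}$ is linear and nonnegative on $\mathcal K$ and vanishes at that point, so it vanishes on all of $\mathcal K$. For $\theta=\sum_i\lambda_i\mathbf v_i$, we therefore have

$$c_A(\theta):=\theta'(\phi_{A_0}-\phi_A)=\sum_i\lambda_ic_{A,i},\qquad c_{A,i}\in\{0,1,\dots,D\}.$$

Put $Z(\theta)=\sum_Aq_Ae^{-c_A(\theta)}$. Then $Z(\theta)\ge q_{A_0}$ and $P_\theta(A)=q_Ae^{-c_A(\theta)}/Z(\theta)$.

Round each $\lambda_i$ down to $\hat\lambda_i\in S$, and let $\hat\theta$ be the resulting candidate. Then $c_A(\hat\theta)\le c_A(\theta)$ for all $A$. We bound $Z(\hat\theta)$ in two parts.

By (1), the trees with $c_A(\hat\theta)\ge\Lambda$ contribute at most $e^{3L-\Lambda}q_{A_0}\le\gamma Z(\theta)$.

For any other tree, each $i$ with $c_{A,i}\ge1$ has $\hat\lambda_i<\Lambda$. Thus $\hat\lambda_i$ is not the last element of $S$, and $\lambda_i\le(1+\gamma/\Lambda)\hat\lambda_i+\sigma$. Summing gives

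$$c_A(\theta)\le(1+\gamma/\Lambda)\,c_A(\hat\theta)+n\sigma D\le c_A(\hat\theta)+2\gamma.$$

Hence $Z(\hat\theta)\le(e^{2\gamma}+\gamma)Z(\theta)\le e^{3\gamma}Z(\theta)$, and

$$P_{\hat\theta}(A)\ge e^{-3\gamma}P_\theta(A)\quad\text{for every }A.\tag{7}$$

By Lemma II.1, the best candidate has value at least $e^{-3\gamma}R^*$. The selected candidate has value at least $e^{-5\gamma}R^*\ge(1-\epsilon)R^*$.

*Listing the candidates.* A round multiplies the largest coefficient of the linear forms by at most four. So each cone is described by $q=L^{O(1)}$ inequalities with $L^{O(1)}$ bits. The cones can be listed by adding one hyperplane at a time and testing nonemptiness by linear programming.

Each facet of a face arises by making one more inequality tight. A cone therefore has at most $q^{n-1}$ frames, which linear programming also lists. The vectors $\mathbf v_{\mathcal F}$ have $L^{O(1)}$ bits, so $\log D=L^{O(1)}$ and $|S|=(L/\epsilon)^{O(1)}$. With (6), this bounds by $\mathcal N$ both the number of pairs of a frame and a grid point and the time to list them. Each candidate has $(L/\epsilon)^{O(1)}$ bits.

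*Evaluating a candidate.* The action probabilities may be doubly exponentially small, so we use elimination without subtraction, as in [20]. For $x\ne x^*$ and $y\ne x$, put

$$\omega(x,y)=\sum_ue^{\theta'\phi(x,u)}p(y|x,u),\qquad\kappa(x)=\sum_ue^{\theta'\phi(x,u)}g(x,u).$$

The cost-to-go $J$ satisfies $J(x^*)=0$ and $\sum_{y\ne x}\omega(x,y)[J(x)-J(y)]=\kappa(x)$.

To eliminate a state $v\notin\{x_0,x^*\}$, let $\omega_v=\sum_{y\ne v}\omega(v,y)$. This is positive, since $x^*$ remains reachable. For the remaining states $x\ne x^*$ and $y\ne x$, add $\omega(x,v)\omega(v,y)/\omega_v$ to $\omega(x,y)$, and add $\omega(x,v)\kappa(v)/\omega_v$ to $\kappa(x)$. The equations keep their form, and at the end $\bar\alpha=\kappa(x_0)/\omega(x_0,x^*)$.

In floating-point arithmetic, zero entries are exact. One elimination at most triples the largest error in the logarithm of a positive entry, and adds $O(N)$ rounding errors. The largest absolute logarithm also at most triples, up to an additive $O(\log N)$. Mantissas and exponents of $(L/\epsilon)^{O(1)}$ bits therefore suffice, and the initial exponentials can be computed to that precision in polynomial time. This proves (a).

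*Peaks.* Apply (7) to the event $r=x^*$ and to its complement. This gives $|R(\theta)-R(\hat\theta)|\le3\gamma$. For a fixed frame, the coefficient vectors that round to a given $\hat\lambda$ form a box, whose image in $\mathbb R^n$ is convex. So $\mathbb R^n$ is covered by at most $\mathcal N$ convex sets, on each of which $R$ varies by at most $6\gamma=\epsilon$. Every $\epsilon$-peak contains one of these sets entirely, which proves (b).

*The proper case.* A marked tree uses one action at each state, so $H(\theta)\le\sum_xm(x)$. If a deterministic policy attaining every $m(x)$ is proper, its transitions contain a tree rooted at $x^*$, and equality holds. When equality holds for all $\theta$, the first batch of comparisons already makes $H$ linear. The bound (6) can then be replaced by $2^n(M^2+1)^{n-1}$, which proves (c). ∎
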